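# Linear Complementarity Problems That Are $P_*(\kappa)$ on a Subspace: A Conditional Complexity Threshold at $\kappa=1/4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior-point analyses for $P_*(\kappa)$ linear complementarity problems replace the orthogonality of the search directions by an inequality on the products of their components. We ask whether this inequality alone makes the problem tractable. To do so, we add equations $Ax=b$ and require the inequality only on the null space of $A$. For $\kappa=0$ the matrix can then be replaced by a positive semidefinite one. We show that for every $\kappa>0$ there may be no replacement with finite handicap. Nevertheless, for rational data and $\kappa\le 1/4$, the problem is solvable in polynomial time. For every fixed $\kappa>1/4$ it is not, unless NP has randomized quasi-polynomial algorithms. The same conditional lower bound holds for reducing the gap of a strictly feasible point by a fixed factor.

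**Keywords:** linear complementarity problem, $P_*(\kappa)$ matrix, monotone extension, ellipsoid method, low-degree test, polynomial complexity.

**AMS Subject Classification:** 90C33, 90C60, 68Q17

## 1. Introduction

Interior Point Methods (IPMs) have spread from Linear Optimization (LO) to monotone Linear Complementarity Problems (LCPs) and, through the work of Kojima et al. [10], to the nonconvex class of $P_*(\kappa)$ LCPs. The least admissible $\kappa$ is called the handicap.

Amini and Peyghami [1] carry a large-update method with an exponential kernel function from LO to this class. The orthogonality of the two parts of the search direction is lost on the way. Their step size analysis replaces it by one inequality, [1, (4.4)]: the negative componentwise products total at most $1+4\kappa$ times the positive ones. This inequality is only applied to differences of feasible points. It is therefore natural to ask what happens when it is only *assumed* for directions that preserve the linear equations of the problem.

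We study the constrained problem

$$\begin{cases} s=Mx+q,\quad Ax=b,\\ xs=0,\\ x\ge0,\ s\ge0,\end{cases}\qquad\text{(CLCP)}$$

where $M\in R^{n\times n}$ satisfies the $P_*(\kappa)$ inequality on $\ker A$. This property is promised, and an algorithm need not verify it. The Newton system of (CLCP) is in general overdetermined, and there need not be a central path.

Two cases are well understood. The first is $A=0$, which is polynomial for every fixed $\kappa$ [10]. Lesaja and Roos [11] treated a wide class of kernel functions. Ma, Végh and Vladu [12] recently showed that $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ iterations reduce the gap by a constant factor. Horizontal, mixed and geometric formulations reduce to this case when their equations define an affine space of dimension $n$ [3].

The second case is $\kappa=0$, where (CLCP) is a convex quadratic program; see Güler [8] for monotone problems on general affine spaces. On the negative side, $P_0$ LCPs are NP-hard [10], but that result involves no bound on the handicap. We know of no complexity result for (CLCP) with general $A$ and fixed $\kappa>0$.

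Let RQP be the class of problems with one-sided error randomized algorithms running in time $2^{(\log N)^{O(1)}}$ on inputs of length $N$. We prove the following.

* For every $\kappa>0$, some $12\times12$ matrix is $P_*(\kappa)$ on a hyperplane but agrees there with no matrix of finite handicap (Theorem 3.2). Thus the extension property of monotone maps fails.
* For $\kappa\le1/4$ and rational data, (CLCP) is solvable in polynomial time (Theorem 4.2).
* For every fixed $\kappa>1/4$, solvability of (CLCP) cannot be decided in polynomial time unless $\mathrm{NP}\subseteq\mathrm{RQP}$. Under the same hypothesis, the gap of a strictly feasible point cannot be reduced by a fixed factor in polynomial time (Theorem 5.4 and Corollary 5.5).

So, under this hypothesis, the inequality suffices by itself exactly up to $\kappa=1/4$. Beyond that value it is essential that it hold on enough directions, as it does in the usual LCP.

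The upper bound uses the ellipsoid method, and is related to its use under the Minty condition by Anagnostides et al. [2]. The lower bound uses the arithmetization of [4], Shen's linearization operator [16], and the low-degree test of [15]. Proof systems were encoded as quadratic programs in [5], and as subspaces of signed label vectors in [6, 9]. The additional difficulty here is that the $P_*(\kappa)$ inequality must hold for every direction, in satisfiable instances too, with a sharp constant.

Section 2 collects definitions and the results we quote. Section 3 treats the extension problem, Section 4 gives the algorithm, and Section 5 proves the lower bound.

We write $xs$ for the componentwise product, $x^Ts$ for the gap, and $t_+=\max\{t,0\}$. The norms $\|\cdot\|$ and $\|\cdot\|_1$ are the 2-norm and the 1-norm. A pair $(x,s)$ is *feasible* if it satisfies all conditions of (CLCP) except possibly $xs=0$. It is *strictly feasible* if also $x,s>0$.

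## 2. Preliminary

For $y,z\in R^n$ put

$$\sigma_+(y,z)=\sum_i(y_iz_i)_+,\qquad \sigma_-(y,z)=\sum_i(-y_iz_i)_+ .$$

**Definition 2.1.** A subspace $L\subseteq R^n\times R^n$ is a *$P_*(\kappa)$ subspace* if

$$\sigma_-(y,z)\le(1+4\kappa)\,\sigma_+(y,z)\qquad\text{for all }(y,z)\in L.\tag{2.1}$$

A matrix $M$ is *$P_*(\kappa)$ on a subspace* $E\subseteq R^n$ if $\{(y,My):y\in E\}$ is a $P_*(\kappa)$ subspace.

For $E=R^n$ this is the usual definition of a $P_*(\kappa)$ matrix.

**Remark 2.2.** Let $M$ be $P_*(0)$ on $E$, and write it in blocks with respect to $E\oplus E^\perp$. Then

$$\begin{bmatrix}M_{11}&-M_{21}^T\\ M_{21}&0\end{bmatrix}$$

is positive semidefinite and agrees with $M$ on $E$. This is a linear case of the extension of monotone maps [13]. It shows that for $\kappa=0$, (CLCP) is an ordinary monotone LCP whose solution set is intersected with an affine space.

We use three known results.

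**Proposition 2.3** ([7, Section 6.4]). *Let $K\subseteq R^N$ be a polyhedron defined by rational inequalities, each of encoding length at most a given $\ell$. Suppose that an oracle, given a rational point, either confirms that it lies in $K$ or strictly separates it from $K$. Then one can find a point of $K$, or conclude that $K$ is empty, in oracle-polynomial time in $N$ and $\ell$.*

**Proposition 2.4** (Rubinfeld and Sudan [15]). *Let $p>2d+1$ be prime, where $d\ge1$, and let $g:\mathbb F_p^m\to\mathbb F_p$. For uniform independent $y,h\in\mathbb F_p^m$, put*

$$\delta=\Pr\Big[\sum_{i=0}^{d+1}(-1)^i\tbinom{d+1}{i}\,g(y+ih)\ne0\Big].$$

*If $\delta<1/(2(d+2)^2)$, then $g$ differs from some polynomial of total degree at most $d$ on at most a fraction $2\delta$ of the points.*

The sum above vanishes whenever $g$ has degree at most $d$ on the line $y+\mathbb F_ph$. We also use the Schwartz–Zippel bound: a nonzero polynomial of degree $d$ vanishes on at most a fraction $d/p$ of the points.

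**Proposition 2.5** (Valiant and Vazirani [18]). *There is a randomized polynomial-time map from Boolean formulas to 3-CNF formulas with two properties. Unsatisfiable inputs always give unsatisfiable outputs. Satisfiable inputs give, with inverse polynomial probability, outputs with exactly one satisfying assignment.*

## 3. The Extension Problem

Call an index set $I$ a *basis* of a subspace $Y\subseteq R^n$ if the coordinate projection $Y\to R^I$ is bijective. The bases of the row space of a matrix are its column bases. The bases of $Y^\perp$ are the complements of those of $Y$.

The following lemma is a subspace form of the symmetry between row and column dependencies in sufficient matrices; compare [17].

**Lemma 3.1.** *Let $L$ be an $n$-dimensional $P_*(\kappa')$ subspace, and put*

$$N=\{y:(y,0)\in L\},\qquad V=\{z:(y,z)\in L\text{ for some }y\}.$$

*Then $N$ and $V^\perp$ have the same dimension and the same bases.*

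**Proof:** We have $\dim N+\dim V=n$, so the dimensions agree.

Let $y\in N$ and $(y',z)\in L$. Then $yz$ cannot have exactly one nonzero component. Otherwise $(y'+ty,z)$ would violate (2.1) as $t\to\infty$ or as $t\to-\infty$.

Suppose that $I$ is a basis of $N$ but not of $V^\perp$. Then some nonzero $z\in V$ is supported in $I$. Choose $y\in N$ whose restriction to $I$ is a unit vector at an index where $z$ is nonzero. This contradicts the preceding observation.

Suppose that $I$ is a basis of $V^\perp$ but not of $N$. Then some nonzero $y\in N$ vanishes on $I$. The complement of $I$ is a basis of $V$, so we can choose $z\in V$ in the same way and again obtain a contradiction. ■

**Theorem 3.2.** *For every $\kappa>0$ there are a hyperplane $E\subset R^{12}$ through the origin and a matrix $M$ that is $P_*(\kappa)$ on $E$, such that no $P_*(\kappa')$ matrix, for any finite $\kappa'$, agrees with $M$ on $E$.*

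**Proof:** All planes and hyperplanes below are linear subspaces.

*Step 1: twelve vectors in $R^4$.* Take a basis $o,r_1,r_2,r_3$ and put $r_i'=r_i+o$. Call $r_i,r_i'$ the prism vectors. Any three of them are independent. Choose successively:

* a vector $c$ outside all hyperplanes spanned by prism vectors;
* a hyperplane $\Pi$ that contains $c$ and no prism vector;
* distinct planes $\ell_1,\ell_2,\ell_3\subset\Pi$ containing $c$, none of which lies in a hyperplane spanned by $c$ and two prism vectors;
* a basis $g_i,g_i'$ of each $\ell_i$, with neither vector parallel to $c$.

We choose $g_1'$ last, outside every hyperplane $H\ne\Pi$ spanned by some of the other eleven vectors. This is possible because no such $H$ contains $\ell_1$. Indeed, if it did, then $H\cap\Pi=\ell_1$, so $H$ would contain none of $g_2,g_2',g_3,g_3'$. It would then contain two prism vectors as well as $c$, contrary to the choice of $\ell_1$.

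Let $Z_0\subset R^{12}$ be the row space of the matrix with these twelve columns. Denote images in $R^4/\mathrm{span}(c)\cong R^3$ by bars. Let $W_0\subset Z_0$ be the three-dimensional row space given by the twelve images.

*Step 2: two separate perturbations.* In $R^4$, move $g_1'$ slightly within $\Pi$, off $\ell_1$. Call the new row space $Z$. By the choice of $g_1'$, it has the same bases as $Z_0$. Moreover,

(a) the three planes $\mathrm{span}(g_i,g_i')$ now have no common nonzero vector.

In the unperturbed configuration in $R^3$, the vector $\bar r_1'$ lies in no plane spanned by two other images. This follows from the choice of $c$, of the $\ell_i$, or of $\Pi$, according as two, one or none of these are images of prism vectors. Move $\bar r_1'$ slightly off $\mathrm{span}(\bar r_1,\bar o)$. The new row space $W$ has the same bases as $W_0$, and

(b) the three planes $\mathrm{span}(\bar r_i,\bar r_i')$ now have no common nonzero vector.

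*Step 3: $W\times Z^\perp$ is a $P_*(\kappa)$ subspace.* Every vector of a subspace is a sum of vectors of minimal support in that subspace whose signs conform to its own [14]. The minimal supports are determined by the bases. By Cramer's rule, the corresponding vectors, suitably scaled, vary continuously under our perturbations.

Hence, given $\delta>0$, sufficiently small perturbations have the following property. For all $y\in W$ and $z\in Z^\perp$ there are $y^0\in W_0$ and $z^0\in Z_0^\perp$, obtained by multiplying each component by a factor in $[(1+\delta)^{-1},1+\delta]$. Since $y^0$ and $z^0$ are orthogonal,

$$\sigma_-(y,z)\le(1+\delta)^2\sigma_-(y^0,z^0)=(1+\delta)^2\sigma_+(y^0,z^0)\le(1+\delta)^4\sigma_+(y,z).$$

Take $(1+\delta)^4\le1+4\kappa$. The subspace $W\times Z^\perp$ has dimension $3+8=11$.

*Step 4: there is no extension.* Suppose that a 12-dimensional $P_*(\kappa')$ subspace contains $W\times Z^\perp$. In the notation of Lemma 3.1, $W\subseteq N$ and $V^\perp\subseteq Z$. So the common dimension of $N$ and $V^\perp$ is 3 or 4.

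If it is 3, then $V^\perp$ has the bases of $W$. It is the row space of the configuration defining $Z$, taken modulo some nonzero $c'\in R^4$. Each pair $\bar g_i,\bar g_i'$ is dependent, so each pair $g_i,g_i'$ is dependent modulo $c'$. Thus $c'$ lies in all three planes in (a), a contradiction.

If it is 4, then $N$ has the bases of $Z$. It is the row space of twelve vectors in $R^4$ that a linear map sends to the configuration defining $W$. Let $U_1,U_2,U_3$ be the planes spanned by the three prism pairs among these vectors. Their pairwise sums have dimension 3, and their total sum has dimension 4. Therefore $U_3$ meets $U_1$ and $U_2$ in the same line, since otherwise $U_3\subset U_1+U_2$. By (b), this line is sent to zero. This is impossible, because the image of $U_1$ is a plane.

*Step 5: matrix form.* Let $I$ consist of the indices of $r_1,r_2,r_3$. A vector $y\in W$ is determined by its components in $I$, and a vector $z\in Z^\perp$ by its components outside $I$. Exchange $y_i$ and $z_i$ for every $i\notin I$. This preserves (2.1), and turns $W\times Z^\perp$ into the graph of a linear map on an 11-dimensional subspace $E$. Let $M$ be any matrix extending this map. If a $P_*(\kappa')$ matrix agreed with $M$ on $E$, undoing the exchange on its graph would contradict Step 4. ■

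## 4. A Polynomial Algorithm for $\kappa\le1/4$

By Theorem 3.2, the reduction of Remark 2.2 is unavailable for every $\kappa>0$. We use separating hyperplanes instead.

**Lemma 4.1.** *Let $M$ be $P_*(1/4)$ on $\ker A$. Let $(x,s)$ be feasible and let $(x^*,s^*)$ solve (CLCP). Put $c_i=x_is_i^*+s_ix_i^*$. Then*

$$\sum_ic_i+\sum_i\min\{x_is_i,\,c_i\}\le2x^Ts.\tag{4.1}$$

**Proof:** We have $x-x^*\in\ker A$ and $(x_i-x_i^*)(s_i-s_i^*)=x_is_i-c_i$. For $\kappa=1/4$, inequality (2.1) reads

$$\sum_i(x_is_i-c_i)+\sum_i(x_is_i-c_i)_+\ge0.$$

Now use $(x_is_i-c_i)_+=x_is_i-\min\{x_is_i,c_i\}$. ■

In particular, the gap does not increase to first order along the segment towards a solution. The second sum in (4.1) supplies the strict separation needed at $\kappa=1/4$ itself.

**Theorem 4.2.** *There is a polynomial-time algorithm that, given rational $M,q,A,b$ such that $M$ is $P_*(1/4)$ on $\ker A$, finds an exact solution of (CLCP) or correctly reports that none exists.*

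**Proof:** Applying (4.1) to two solutions gives $c_i=0$ for all $i$. So if $x_i>0$ in one solution, then $s_i=0$ in all solutions. Hence a nonempty solution set is a face of the feasible polyhedron, obtained by setting one variable of each pair to zero. It has a vertex, whose components are bounded by a number $B\ge1$ of polynomial encoding length that we can compute from the data.

Let $K$ be the set of solutions in $[0,B]^{2n}$. It is a polytope defined by inequalities of polynomial encoding length, and it is empty only if (CLCP) has no solution. By Proposition 2.3, it suffices to separate a rational point $(x,s)$ from $K$ in polynomial time.

If $(x,s)$ is infeasible or lies outside the box, we return a violated constraint. Otherwise, if $x^Ts=0$, the point lies in $K$. In the remaining case put

$$I=\{i:x_is_i>0\},\qquad \eta=\frac1B\min_{i\in I}\min\{x_i,s_i\}\in(0,1].$$

Let $(x^*,s^*)\in K$. At most one of $x_i^*,s_i^*$ is nonzero, so $c_i\le B\max\{x_i,s_i\}$. Thus $\eta c_i\le\min\{x_is_i,c_i\}$ for $i\in I$, and (4.1) gives

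$$\sum_{i}(x_is_i^*+s_ix_i^*)+\eta\sum_{i\in I}(x_is_i^*+s_ix_i^*)\le2x^Ts.$$

The left side is linear in $(x^*,s^*)$. Its value at $(x,s)$ is $2(1+\eta)x^Ts>2x^Ts$, so this inequality strictly separates $(x,s)$ from $K$. ■

## 5. Spread of the Directions and Complexity for $\kappa>1/4$

We first explain where the constant comes from. Take a probability vector $\lambda$ and make every two of its components a complementary pair. For a direction $u$ whose components sum to zero, the positive and negative components each have total size $\|u\|_1/2$. Summing over ordered pairs gives

$$\sigma_-=\tfrac12\|u\|_1^2,\qquad \sigma_+=\tfrac12\|u\|_1^2-\|u\|^2.\tag{5.1}$$

Suppose that $u$ has at most one large component and is otherwise thinly spread. Then $\|u\|^2$ is at most about $\|u\|_1^2/4$, so $\sigma_-/\sigma_+$ is at most about $2=1+4\cdot\frac14$. We shall link many probability vectors by linear equations so that, on average, every direction has this form.

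### 5.1 A system of polynomial identities

Fix a rational $\gamma\in(0,1/28)$. Let $\varphi$ be a 3-CNF formula with at most one satisfying assignment. Repeated literals are allowed. After adding variables forced to be 0, we index the variables by $\{0,1\}^k$, where $k\ge1$. For each variable $\xi$ we also add the clause $\xi\vee\xi\vee\neg\xi$. Put

$$m=3k+3,\qquad d=2m,\qquad X=\mathbb F_p^m,$$

where $p$ is the least prime with $p\ge200m^3/\gamma^3$.

Write $w\in X$ as $(w^1,w^2,w^3,c_1,c_2,c_3)$ with $w^i\in\mathbb F_p^k$, and put $\pi_iw=(w^i,0)\in X$. A point $w\in\{0,1\}^m$ encodes the clause "for some $i$, variable $w^i$ has value $c_i$". Let $\chi$ be the multilinear polynomial whose restriction to $\{0,1\}^m$ is the indicator of the clauses of $\varphi$. For a function $P$ on $X$, define

$$(L_jP)(w)=(1-w_j)\,P(w|_{w_j=0})+w_j\,P(w|_{w_j=1}).$$

Consider the following identities for a map $G=(Y,P_0,\dots,P_m):X\to\mathbb F_p^{m+2}$:

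$$\begin{cases}Y(w)=Y(\pi_1w),\\ Y(w)=(L_jY)(w),& j=1,\dots,k,\\ P_0(w)=\chi(w)\prod_{i=1}^3\big(Y(\pi_iw)-c_i\big),\\ P_j(w)=(L_jP_{j-1})(w),& j=1,\dots,m,\\ P_m(w)=0.\end{cases}\tag{5.2}$$

There are at most $2m$ identities. A *check* is one identity at one value of $w$. It evaluates $G$ at no more than four points. A *solution* of (5.2) is a map that passes all checks. The degree of a map is the largest total degree of its components.

**Lemma 5.1.** *System (5.2) has no solution if $\varphi$ is unsatisfiable. Otherwise it has exactly one solution, and its degree is at most $d$.*

**Proof:** The first two lines say that $Y$ is a multilinear function of $w^1$. It is therefore determined by its values on $\{0,1\}^k$. The next two lines determine all $P_j$ from $Y$, and make $P_m$ the multilinear polynomial that agrees with $P_0$ on $\{0,1\}^m$.

The last line thus says that $P_0$ vanishes on $\{0,1\}^m$. For the added clauses, this means that the values of $Y$ on $\{0,1\}^k$ are Boolean. For the other clauses, it means that they satisfy $\varphi$. Finally, $\deg P_0\le m+3k\le d$, and $L_j$ does not increase the degree. ■

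A *flat* is an affine subspace of $X$ of dimension at most 6. A *label* of a flat $S$ is a map $f:S\to\mathbb F_p^{m+2}$ of degree at most $d$ that passes every check whose points all lie in $S$. Let $\Lambda_S$ be the set of labels. The restriction of a label to a smaller flat is a label. We identify the labels of a point with their values. A label is *spurious* if it is not the restriction of a solution of (5.2).

Choose independently and uniformly three points $y_0,y_1,y_2\in X$, an identity, and a value of $w$. The *random flat* $S$ is the affine hull of $y_0,y_1,y_2$ and the points of the resulting check. All probabilities below refer to this experiment.

Let $i\in\{0,1\}$, and condition on $S$ and on all choices other than $y_i$. Let $T$ be the affine hull of the other points. Then $y_i$ is uniform on $S$ if $T=S$, and on $S\setminus T$ otherwise. In both cases it is uniform on at least half of $S$. So for any distinct maps $f,f'$ of degree at most $d$ on $S$, the conditional probability satisfies

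$$\Pr[f(y_i)=f'(y_i)]\le\frac{2d}p=\frac{4m}p\le\frac12.\tag{5.3}$$

**Lemma 5.2.** *Let $y\in X$, let $F:X\to\mathbb F_p^{m+2}$ be any map, and suppose that*

$$\Pr\big[F|_S\notin\Lambda_S\mid y_0=y\big]\le\beta\le\frac1{50m^2}.$$

*Then (5.2) has a solution $G$, and $\Pr[F|_S\ne G|_S\mid y_0=y]\le9m\beta$.*

**Proof:** We condition on $y_0=y$ throughout. The flat $S$ contains the points $y_1+i(y_2-y_1)$, and $\beta<1/(2(d+2)^2)$. Apply Proposition 2.4 to each of the $m+2\le2m$ components of $F$. We obtain a map $G$ of degree at most $d$ with

$$\Pr[F(y_1)\ne G(y_1)]\le4m\beta.$$

By (5.3), the probability that $F|_S$ is a label different from $G|_S$ is at most $8m\beta$. Hence $G|_S=F|_S\in\Lambda_S$ with probability at least $1-9m\beta$. In particular, $G$ fails the random check with probability at most $9m\beta<1/(4m)$.

Substituting $G$ in an identity of (5.2) gives a polynomial equation in $w$ of degree at most $m+3d=7m\le p/2$. If it failed for one $w$, it would fail for at least half of all $w$. Then $G$ would fail the random check with probability at least $1/(4m)$. So $G$ is a solution. ■

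### 5.2 Estimate of the spurious weight

A *consistent family* $u$ consists of a real vector $u_S\in R^{\Lambda_S}$ for each flat $S$, such that

$$u_T(g)=\sum_{f\in\Lambda_S:\ f|_T=g}u_S(f)\qquad\text{for all flats }T\subseteq S\text{ and all }g\in\Lambda_T.\tag{5.4}$$

The entries may have either sign. The family has *mass* $t$ if the entries of every $u_S$ sum to $t$. We write $u_y$ for $u_{\{y\}}$.

**Lemma 5.3.** *Every consistent family satisfies*

$$\mathbb E\sum_{f\in\Lambda_S\ \mathrm{spurious}}u_S(f)^2\ \le\ 7\gamma\ \mathbb E\|u_S\|_1^2 .$$

**Proof:** The claim is trivial if the right side is zero, so we normalize $\mathbb E\|u_S\|_1^2=1$. For $y\in S$ define

$$\Gamma(y,S)=\sum_{f\ne f',\ f(y)=f'(y)}|u_S(f)\,u_S(f')|,$$

where the sum is over ordered pairs of labels. By (5.3),

$$\mathbb E\,\Gamma(y_0,S)\le4m/p\le\gamma.\tag{5.5}$$

Call $(y,S)$ *good* if $\Gamma(y,S)\le\gamma^2$. Let $\beta(y)$ be the probability that $(y,S)$ is not good, given $y_0=y$. Markov's inequality gives $\mathbb E\,\beta(y_0)\le4m/(p\gamma^2)$.

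*Step 1: a large entry is determined by one value.* Let $(y,S)$ be good, and consider the labels of $S$ with a given value at $y$. Let $\Sigma$ be the sum of their weights $|u_S(f)|$, and let $\Sigma_0$ be the largest of these weights. Summing over these labels,

$$(\Sigma-\Sigma_0)^2\le\Sigma^2-\Sigma\Sigma_0\le\Sigma^2-\sum u_S(f)^2\le\gamma^2.\tag{5.6}$$

Thus, apart from one label of largest weight, they have total weight at most $\gamma$.

Whenever $u_y(a)\ne0$, define a map $F_{y,a}$ on all of $X$ as follows. Given $z\in X$, let $T$ be the affine hull of $y$ and $z$. Among the labels $g\in\Lambda_T$ with $g(y)=a$, choose one maximizing $|u_T(g)|$, and put $F_{y,a}(z)=g(z)$. This map does not depend on $S$. We claim that

$$(y,S)\text{ good and }|u_S(f)|>2\gamma\quad\Longrightarrow\quad F_{y,f(y)}\big|_S=f.\tag{5.7}$$

By (5.6), the other labels of $S$ with value $f(y)$ at $y$ have total weight at most $\gamma$. In particular $u_y(f(y))\ne0$. Let $z\in S$ and let $T$ be as above. By (5.4), $|u_T(f|_T)|>\gamma$, whereas every other label of $T$ with value $f(y)$ at $y$ has weight at most $\gamma$. Hence $F_{y,f(y)}(z)=f(z)$, which proves (5.7).

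*Step 2: large spurious entries are rare.* Let $\mathcal E$ be the event that $S$ has a spurious label $f$ with $|u_S(f)|>4\gamma$. Fix $y$ with $\beta(y)\le1/(50m^2)$, and call a value $a$ *heavy* if $|u_y(a)|>3\gamma$.

Let $a$ be heavy. If $(y,S)$ is good, then (5.4) and (5.6) give a label $f$ with $f(y)=a$ and $|u_S(f)|>2\gamma$. By (5.7), $F_{y,a}|_S\in\Lambda_S$. Lemma 5.2 now shows that (5.2) has a solution $G$, which is unique by Lemma 5.1, and that

$$\Pr\big[F_{y,a}|_S\ne G|_S\mid y_0=y\big]\le9m\beta(y)<1.$$

Since $y\in S$, it follows that $a=F_{y,a}(y)=G(y)$. So there is at most one heavy value.

Now suppose that $(y,S)$ is good and that $\mathcal E$ occurs with a label $f$. By (5.4) and (5.6), the value $a=f(y)$ is heavy. By (5.7), $F_{y,a}|_S=f\ne G|_S$. Therefore

$$\Pr[\mathcal E\mid y_0=y]\le(1+9m)\beta(y)\le50m^2\beta(y).$$

The bound $50m^2\beta(y)$ holds trivially when $\beta(y)>1/(50m^2)$. Averaging over $y$ gives

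$$\Pr[\mathcal E]\le\frac{200m^3}{p\gamma^2}\le\gamma.\tag{5.8}$$

*Step 3: rare flats carry little weight.* Put $h(y)=\|u_y\|^2$ and $r(t)=\Pr[h(y_0)>t]$. For $y\in S$, equation (5.4) gives

$$h(y)\le\|u_S\|_1^2,\qquad \|u_S\|^2\le h(y)+\Gamma(y,S).\tag{5.9}$$

The $p$ points $y_1+i(y_2-y_1)$, $i\in\mathbb F_p$, lie in $S$, and they are uniform and pairwise independent. Apply the second moment inequality to the number of indices $i$ at which $h$ exceeds $t$. By (5.9),

$$\Pr\big[\|u_S\|_1^2>t\big]\ge\frac{p\,r(t)}{1+p\,r(t)}\ge\frac12\min\{1,\,p\,r(t)\}.$$

Integrating gives $\int_0^\infty\min\{1,p\,r(t)\}\,dt\le2$. Using (5.8) and $1/\gamma\le p$, we obtain

$$\mathbb E\big[h(y_0)1_{\mathcal E}\big]\le\int_0^\infty\min\{\gamma,r(t)\}\,dt\le\gamma\int_0^\infty\min\{1,p\,r(t)\}\,dt\le2\gamma.$$

With (5.5) and (5.9), this yields $\mathbb E[\|u_S\|^21_{\mathcal E}]\le3\gamma$.

Outside $\mathcal E$, the squares of the spurious entries sum to at most $4\gamma\|u_S\|_1$. The expectation of this bound is at most $4\gamma$. Adding the two contributions proves the lemma. ■

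### 5.3 Complexity

**Theorem 5.4.** *Fix $\kappa>1/4$ and $\varepsilon\in(0,1)$. Given a 3-CNF formula $\varphi$ of length $N$ with at most one satisfying assignment, one can construct in time $2^{O(\log^8N)}$ a rational instance of (CLCP) such that:*

*a) $M$ is $P_*(\kappa)$ on $\ker A$, and every feasible point has $x^Ts\le1$;*

*b) if $\varphi$ is satisfiable, then (CLCP) has a solution;*

*c) if $\varphi$ is unsatisfiable, then every feasible point has $x^Ts\ge1-\varepsilon$.*

*Consequently, unless $\mathrm{NP}\subseteq\mathrm{RQP}$, no polynomial-time algorithm decides solvability of all rational instances in which $M$ is $P_*(\kappa)$ on $\ker A$.*

**Proof:** Choose $\gamma$ so small that $7\gamma\le\varepsilon$ and $2/(1-28\gamma)\le1+4\kappa$. Let $\omega_S$ be the probability that the random flat equals $S$.

The variables are indexed by the triples $(S,f,f')$ with $\omega_S>0$ and distinct $f,f'\in\Lambda_S$. Put $q=0$ and

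$$(Mx)_{(S,f,f')}=\omega_S\,x_{(S,f',f)}.$$

For a consistent family $u$, define $x(u)_{(S,f,f')}=u_S(f)$. By Gaussian elimination, compute a system $Ax=b$ that describes the affine space

$$\{x(\lambda):\lambda\text{ is a consistent family of mass }1\}.$$

A solution $G$ of (5.2) gives such a family, in which $\lambda_S$ is the unit vector at $G|_S$. So if this space is empty, then $\varphi$ is unsatisfiable, and we output a fixed infeasible instance with $M=0$. Otherwise

$$\ker A=\{x(u):u\text{ is a consistent family of mass }0\}.$$

There are at most $p^{7m}$ flats, each with at most $p^{(m+2)(d+1)^6}$ labels. Since $m=O(\log N)$ and $p=O(m^3)$, the whole construction can be done by enumeration and linear algebra in the stated time.

Let $u$ be a consistent family of mass 0. Each flat has at most one label that is not spurious. The entry of $u_S$ at that label has absolute value at most $\|u_S\|_1/2$, because the entries sum to zero. Lemma 5.3 therefore gives

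$$\mathbb E\|u_S\|^2\le\big(\tfrac14+7\gamma\big)\,\mathbb E\|u_S\|_1^2 .$$

The componentwise products of $x(u)$ and $Mx(u)$ are the numbers $\omega_Su_S(f)u_S(f')$. Applying (5.1) to each flat, we get

$$\sigma_-=\tfrac12\,\mathbb E\|u_S\|_1^2,\qquad \sigma_+\ge\big(\tfrac14-7\gamma\big)\,\mathbb E\|u_S\|_1^2 .$$

Thus $\sigma_-\le\frac{2}{1-28\gamma}\sigma_+\le(1+4\kappa)\sigma_+$, so $M$ is $P_*(\kappa)$ on $\ker A$.

For $x=x(\lambda)$ with $\lambda$ of mass 1, the gap is

$$x^Ts=1-\mathbb E\|\lambda_S\|^2.\tag{5.10}$$

This completes a). If $\varphi$ is satisfiable, the family of unit vectors above is feasible and has gap zero. This proves b).

Suppose that $x(\lambda)$ is feasible and $\omega_S>0$. If $S$ has at least two labels, then every entry of $\lambda_S$ occurs in $x(\lambda)$. If it has one label, its entry is 1. In both cases $\lambda_S\ge0$, and so $\|\lambda_S\|_1=1$. When $\varphi$ is unsatisfiable, all labels are spurious, and Lemma 5.3 gives $\mathbb E\|\lambda_S\|^2\le7\gamma$. Now c) follows from (5.10).

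Finally, suppose that a polynomial-time decision algorithm exists. Apply Proposition 2.5, then this construction, and run the algorithm up to its time bound. An unsatisfiable formula is never accepted, and a satisfiable one is accepted with inverse polynomial probability. Repetition gives $\mathrm{NP}\subseteq\mathrm{RQP}$. ■

Large-update methods start from a strictly feasible point and aim to reduce the gap by a fixed factor at a time. For (CLCP), even one such reduction is hard.

**Corollary 5.5.** *Fix $\kappa>1/4$ and $\theta\in(0,1)$. Consider solvable rational instances of (CLCP) in which $M$ is $P_*(\kappa)$ on $\ker A$, given together with a strictly feasible point $(x^0,s^0)$. Unless $\mathrm{NP}\subseteq\mathrm{RQP}$, no polynomial-time algorithm always finds a feasible point with $x^Ts\le(1-\theta)(x^0)^Ts^0$.*

**Proof:** Use Theorem 5.4 with $\varepsilon<\theta$, and test feasibility by LO. If the instance is infeasible, then $\varphi$ is unsatisfiable.

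Otherwise, use LO to find all $(S,f)$ with $\omega_S>0$ such that $\lambda_S(f)=0$ at every feasible point. Impose these equations, and form the triples $(S,f,f')$ from the remaining labels only. The feasible families and their gaps are unchanged. The remaining directions keep their values of $\sigma_+$ and $\sigma_-$. Hence a)–c) still hold.

If no triple remains, then the gap is zero and $\varphi$ is satisfiable. Otherwise, averaging the LO solutions gives a strictly feasible point, whose gap is at most 1. Run the supposed algorithm from this point, up to its time bound. If $\varphi$ is satisfiable, it returns a feasible point with gap at most $1-\theta<1-\varepsilon$. If $\varphi$ is unsatisfiable, no such point exists. This decides $\varphi$, and we conclude as in Theorem 5.4. ■

**Remark 5.6.** The reduction takes quasi-polynomial time and does not bound the number of equations in $Ax=b$. We do not know whether hardness for every $\kappa>1/4$ follows from $\mathrm{NP}\ne\mathrm{RP}$ alone. We also do not know the complexity for fixed $\kappa>1/4$ and a fixed positive number of equations.
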